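# From Donor Types to Decisions: The Approximability of Optimal Fundraising Campaigns

Claude

*Autonomous unpublished manuscript*

A non-profit organization that knows how each of its $K$ donor types responds to each campaign must still decide which letters to send, over $T$ periods, to a donor of unknown type. We determine how well this problem can be solved in polynomial time. We give a policy whose regret is within a factor of order $K$ of the best possible, up to a logarithm of the problem parameters and without separation assumptions. A policy that never learns achieves a factor $T$. Our main result shows that neither exponent can be improved: for every $\varepsilon>0$, approximating the optimal regret within $K^{1-\varepsilon}$ or $T^{1-\varepsilon}$ is PSPACE-hard. The hard instances have equal type sizes and mailing costs, polynomially many campaigns and donation amounts, and polynomially small margins per letter. With only three donation amounts, the factors $K^{1/3-\varepsilon}$ and $T^{1-\varepsilon}$ remain PSPACE-hard. The same nearly linear threshold in $K$ holds for ordinary multi-armed bandits with $K$ explicitly listed models and finitely supported rewards.

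Key words: Non-profit organization, latent bandit, approximation algorithm, computational complexity

## 1. Introduction

We ask whether a non-profit organization (NPO) that understands its donor population can compute a good way to solicit it. Wang et al. (2024) model donors as belonging to a finite number of hidden types. In every period, the NPO sends each donor a subset of its campaigns, pays for the letters, and learns from the responses. They propose explore-then-exploit algorithms and bound the regret against a clairvoyant who sees each donor's type. Such bounds do not say how far an algorithm is from the best policy that the NPO could actually run.

There are good reasons to expect this problem to be tractable when the donation distributions are known. The types are listed explicitly, and identifying one takes only $\log_2K$ bits. The donor never changes, and every campaign is always available. For bandits with finitely many models, the asymptotically optimal exploration solves a linear program. For identifying one of $K$ hypotheses with noiseless tests, the best efficient approximation factor is of order $\log K$.

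We show that the right factor here is nearly linear in $K$. On the positive side, a simple policy has regret at most $O(K(L+1))$ times the optimum, where $L$ is a logarithm of the problem parameters (Theorem 1). Repeating the best uninformed mailing achieves a factor $T$. On the negative side, it is PSPACE-hard to distinguish instances on which some policy earns almost all of the clairvoyant's net donation from instances on which every policy earns almost none of it (Theorem 2). This rules out the factors $K^{1-\varepsilon}$ and $T^{1-\varepsilon}$ in general, and $K^{1/3-\varepsilon}$ and $T^{1-\varepsilon}$ with three donation amounts. Unlimited offline computation does not remove the obstacle: unless MA $=$ PSPACE, some instances have no good policy of polynomial size.

The proof uses the NPO's posterior as a memory. A rare response rules out a few types, and the set of excluded types records a message. Some campaigns are affordable only after particular types have been excluded, so these messages control what can be done next. The responses are random, which prevents a policy from forging a message. A policy can therefore reach the profitable campaigns only by winning an interactive proof.

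These are worst-case results. Our instances have many more campaigns than periods, and each letter has a polynomially small expected gain or loss. They limit the guarantees of general-purpose algorithms, but they do not show that a particular NPO's instance is difficult.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The field with $p$ elements is $\mathbb F_p$. Probability and expectation for a donor of type $k$ are $\mathbb P_k$ and $\mathbb E_k$. The complexity classes P, BPP, MA and PSPACE have their standard meanings.

## 2. Related Literature

We draw on three areas: (1) bandits with latent types, (2) the complexity of sequential decisions, and (3) interactive proofs and set encodings.

### 2.1. Bandits with Latent Types

Our model is the known-distribution scenario of Wang et al. (2024). With one action per period, it becomes a latent bandit (Maillard and Mannor 2014, Hong et al. 2020). Agrawal et al. (1989) and Graves and Lai (1997) characterize the optimal regret when the instance is fixed and the horizon grows. Russo and Van Roy (2018) and Foster et al. (2021) obtain finite-horizon bounds by trading regret against information. Our policy is a variant of the information-directed sampling of Russo and Van Roy. We choose its information measure so that it can be compared, multiplicatively, with the optimal policy for the same instance and horizon.

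### 2.2. Complexity of Sequential Decisions

Partially observed Markov decision processes are PSPACE-hard to solve (Papadimitriou and Tsitsiklis 1987) and to approximate (Lusena et al. 2001). Restless bandits are also PSPACE-hard (Papadimitriou and Tsitsiklis 1999). Closest to our work are the hardness results for Markov decision processes with one of finitely many hidden models (Steimle et al. 2021, van der Vegt et al. 2023). There, too, the set of surviving models stores information. All of these reductions use state transitions to dictate the order of play, and the campaign problem has no such transitions.

Among problems without states, the optimal decision tree problem has an $O(\log K)$-approximation (Gupta et al. 2017) and a matching NP-hardness bound (Chakaravarthy et al. 2011). Kosoy and Pathak (2026) prove NP-hardness for robust bandits, where planning can be hard even when the true hypothesis is known. In our model that step is trivial. We are not aware of an earlier PSPACE-hardness result, or a nearly linear inapproximability factor, for the regret of a stochastic bandit with explicitly listed models.

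### 2.3. Interactive Proofs and Set Encodings

We use the interactive proof for PSPACE of Shamir (1992), which builds on Lund et al. (1992), in the form given by Shen (1992). Condon et al. (1997) used such proofs to show that other stochastic problems are hard to approximate. We need soundness against a prover who may retry earlier rounds, a notion studied by Ben-Sasson et al. (2016) and Canetti et al. (2019). Our memory resembles the filter of Bloom (1970). It uses the polynomial set systems of Kautz and Singleton (1964), with a random shift supplied by the donor's response.

## 3. Problem Definition

### 3.1. Campaign Problem

An instance has $K$ types, $C$ campaigns and $T$ periods. Type $k$ has population share $w_k>0$, and $w_{\min}=\min_kw_k$. A letter of campaign $c$ costs $e_c\in[0,1]$. A donor of type $k$ answers it with amount $r$ with probability $q^k_{cr}$, where $r$ ranges over a finite set $\mathcal R\subset[0,1]$. Responses are independent given the type. The *margin* of the letter is $g^k_c=\sum_r rq^k_{cr}-e_c$.

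We consider a representative donor whose type is drawn from $\boldsymbol w$. A policy knows the instance but not this type. In period $t$, it selects a mailing $\mathcal S_t\subseteq[C]$ based on earlier responses. All data are rational and listed explicitly, and $T$ is written in unary.

### 3.2. Performance Metric

The regret of a mailing for type $k$ is
$$\Delta_k(\mathcal S)=\sum_{c\in\mathcal S}(g^k_c)^-+\sum_{c\notin\mathcal S}(g^k_c)^+\in[0,C].$$
For a policy $\pi$, let
$$R_k(\pi)=\mathbb E_k\sum_{t\in[T]}\Delta_k(\mathcal S_t),\qquad R(\pi)=\sum_kw_kR_k(\pi),\qquad R^\star=\min_\pi R(\pi).$$
Thus $R(\pi)$ is the average regret of Wang et al. (2024): the clairvoyant's expected net donation minus that of $\pi$. A policy *achieves factor* $\alpha$ if $R(\pi)\le\alpha R^\star$. Some deterministic policy is optimal, and depth-first backward induction computes $R^\star$ in polynomial space.

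Let $\rho=\min_{\mathcal S}\sum_kw_k\Delta_k(\mathcal S)$. Every policy loses at least $\rho$ in the first period, and repeating the minimizer loses $T\rho$. Hence
$$\rho\le R^\star\le T\rho,\tag{1}$$
and this *static policy* achieves factor $T$. It is optimal if $\rho=0$, so we assume $\rho>0$.

## 4. Campaigning in Polynomial Time

Section 4.1 presents our algorithm, and Section 4.2 its guarantee. The proofs are in Appendix A.

### 4.1. Campaign Algorithm

We measure how well campaign $c$ distinguishes two types by
$$\chi_c(j,k)=\frac14\sum_{r\in\mathcal R}\frac{(q^j_{cr}-q^k_{cr})^2}{q^j_{cr}+q^k_{cr}},$$
with $0/0=0$. For a set $\mathcal V$ of plausible types with weights $v_j\ge0$, define
$$d_c=\min_{m\in[K]}\sum_{j\in\mathcal V}\chi_c(m,j),\qquad I(\mathcal S)=\frac1T+\min\Big\{1,\sum_{c\in\mathcal S}d_c\Big\},\qquad \Lambda(\mathcal S)=\sum_{j\in\mathcal V}v_j\Delta_j(\mathcal S).\tag{2}$$
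Whatever the true type, campaign $c$ supplies at least $d_c$ units of evidence against the plausible types in total. Algorithm 1 seeks a mailing with little regret $\Lambda$ per unit of information $I$.

**Algorithm 1** Information-directed campaign algorithm

1: Set $\theta=\rho w_{\min}/(KCT)$.

2: **for** $t\in[T]$ **do**

3: Compute the posterior $\boldsymbol v$, the set $\mathcal V=\{j:v_j\ge\theta\}$, and the quantities in (2).

4: Set $a_c=-\sum_{j\in\mathcal V}v_jg^j_c$ and $\mathcal S^0=\{c:a_c\le0\}$.

5: For each $c'\notin\mathcal S^0$, list the campaigns with $0<a_c\le a_{c'}$ in decreasing order of $d_c/a_c$. The *candidates* are $\mathcal S^0$ and its unions with a prefix of one of these lists.

6: Send a candidate that minimizes $\Lambda(\mathcal S)/I(\mathcal S)$.

7: **end for**

Each period examines $O(C^2)$ candidates in rational arithmetic, so the algorithm runs in polynomial time.

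### 4.2. Performance Analysis

THEOREM 1. *Let $L=\ln\big(KCT/(\rho w_{\min})\big)$. On every instance with $\rho>0$, the regret of Algorithm 1 is at most $192K(L+2)R^\star$.*

The proof combines three lemmas. The first shows that any good policy certifies the existence of a cheap and informative mailing.

LEMMA 1. *For every $\mathcal V$, $\boldsymbol v$ and deterministic policy $\pi$, some mailing $\mathcal S$ used by $\pi$ satisfies $\Lambda(\mathcal S)/I(\mathcal S)\le96\sum_{j\in\mathcal V}v_jR_j(\pi)$.*

LEMMA 2. *The mailing chosen in line 6 minimizes $\Lambda/I$ over all subsets of $[C]$ up to a factor of two.*

LEMMA 3. *Let $I_t$ be the value of $I(\mathcal S_t)$ in period $t$ of Algorithm 1. For every type $k$, $\mathbb E_k\sum_tI_t\le1+(K-1)(L+2)$.*

The factor $K$ arises because the analysis pays separately for ruling out each type. The next section shows that this is essentially unavoidable.

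## 5. Limits of Polynomial-Time Campaigning

Section 5.1 constructs campaign instances from a one-player game, and Section 5.2 states the main result. Section 5.3 gives the intermediate results, and Section 5.4 discusses their scope. The proofs are in Appendix B.

### 5.1. Campaign Instances

A *marking game* has a set of *cells*, including a special cell $0$, a set $\Omega$ of $B$ *outcomes*, and a set of *moves*. Move $\mu$ has a *guard set* $\mathcal G_\mu$ of cells, and it is *legal* once all of them are marked. Playing it draws a uniform $\omega\in\Omega$ and marks a set of cells $\mathcal W_\mu(\omega)$. Initially no cell is marked, and marks are permanent.

Given a game, a horizon $T$ and a number $\lambda\in[1/B,1/4]$, we build an instance. The types are the cells, with equal shares, and every letter costs $1/2$. There is a *test* campaign $(\mu,\omega)$ for each move and outcome, guarded by the types in $\mathcal G_\mu$. There are also $B$ identical *appeals*, guarded by type $0$.

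The responses come in two versions. When test $(\mu,\omega)$ is sent, an outcome $\omega'$ is proposed with probability $1/B$. A donor of type $k$ then *signals* $\omega'$, unless $k\in\mathcal W_\mu(\omega')$.

- **Version (a).** The proposal $\omega'$ is uniform on $\Omega$. It is signaled by donating $\frac12\pm a(\omega')$ with equal probabilities, where the numbers $a(\omega')$ are the distinct values $i/(2B+2)$, $i\in[B]$.
- **Version (b).** The proposal is $\omega'=\omega$. It is signaled by donating $\frac12$.

Appeals never produce signals. When there is no signal, the donor gives $1$ with probability $\frac12+\beta$ and $0$ otherwise. Here $\beta=-\lambda$ if the donor's type guards the campaign. For all other types, $\beta=-1/B$ for tests and $\beta=1/B$ for appeals. Version (b) therefore has $\mathcal R=\{0,\frac12,1\}$.

Signals have mean $\frac12$, so the margins have the following properties.

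**(M)** A test has margin at most $-1/(2B)$ for every type, and at least $-1/B$ for types that do not guard it. An appeal has margin $1/B$ for every type except $0$. Every campaign has margin at most $-\lambda/2$ for its guards.

The clairvoyant thus earns $T(1-1/K)$. We say that a signal $\omega'$ to a test of move $\mu$ *marks* the types in $\mathcal W_\mu(\omega')$. The donor's own type is never marked.

### 5.2. Hardness Analysis

THEOREM 2. *Fix $\varepsilon\in(0,1)$. Consider instances with equal shares and equal costs, with $T\le K$, with $C$ and $|\mathcal R|$ polynomial in $T$, and in which the clairvoyant earns $T(1-1/K)$. It is PSPACE-hard to distinguish the following cases.*

*(Yes) Some policy has $R_k(\pi)\le T^\varepsilon$ for every type $k$.*

*(No) Every policy has $R(\pi)\ge(1-\varepsilon)T$.*

*This holds under either of the further restrictions (a) $K\le T^{1+\varepsilon}$, or (b) $K\le T^{3+\varepsilon}$ and $\mathcal R=\{0,\frac12,1\}$.*

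Wang et al. (2024) report regret relative to the clairvoyant's net donation. In that metric, the two cases have optimal values at most $2T^{\varepsilon-1}$ and at least $1-\varepsilon$.

COROLLARY 1. *Fix $\varepsilon\in(0,1/3)$. Let $\alpha$ be $K^{1-\varepsilon}$ or $T^{1-\varepsilon}$ for general instances, and $K^{1/3-\varepsilon}$ or $T^{1-\varepsilon}$ for instances with three donation amounts.*

*(i) Approximating $R^\star$, or the worst-type regret $\min_\pi\max_kR_k(\pi)$, within factor $\alpha$ is PSPACE-hard.*

*(ii) Unless BPP $=$ PSPACE, no randomized polynomial-time campaign algorithm achieves factor $\alpha$ on all instances.*

*(iii) Unless MA $=$ PSPACE, factor $\alpha$ cannot be achieved on all instances by policies computed by polynomial-size randomized circuits, even if the circuit depends arbitrarily on the instance.*

On the hard instances, $\rho=1-1/K$ and $L=O(\log K)$. Algorithm 1 achieves factor $O(K\log K)$ there, and the static policy achieves $T$. Both exponents are therefore tight.

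### 5.3. Analysis Strategy

We reduce from deciding a quantified Boolean formula $\varphi$ of length $n\ge2$ with a 3-CNF matrix, which is PSPACE-complete. We first write the interactive proof for $\varphi$ as a program.

A *program* over a prime field $\mathbb F$ produces values $x_1,\dots,x_N\in\mathbb F$ in order. Each position is declared in advance to be one of the following:

- a *guess*, where a player chooses $x_i\in\{0,1\}$;
- a *coin*, where $x_i$ is uniform on $\mathbb F$;
- a *computation* $x_i=f_i(x_{j(i)},x_{j'(i)})$, with $j(i),j'(i)<i$.

Position 1 is a guess. A *run* is a sequence $(x_1,\dots,x_i)$, $0\le i\le N$, that obeys these rules. It *accepts* if $i=N$ and $x_N=1$. The next lemma restates the protocol of Shen (1992).

LEMMA 4. *Given $\varphi$ and $\mathbb F$, one can construct, in time polynomial in $n$ and $|\mathbb F|$, a program with $N=O(n^3\log|\mathbb F|)$ such that:*

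*(i) If $\varphi$ is true, some way of guessing accepts for all values of the coins.*

*(ii) If $\varphi$ is false, there is a set of* doomed *runs that contains the empty run and no accepting run. A doomed run stays doomed after a guess or a computation, and after all but at most $n$ values of a coin.*

The central step turns the program into a marking game whose number of cells barely exceeds the number of moves that it can withstand.

LEMMA 5. *For every $\eta\in(0,1)$ there are constants $\ell$ and $p_0$ with the following property. Given $\varphi$ and a prime $p\ge\max\{p_0,n^8\}$, one can construct, in time polynomial in $p$, a game with $\ell p+1$ cells and $p^{17}\le B\le4p^{17}$ such that:*

*(i) Each move is* ordinary *or* final. *A final move marks only cell $0$. An ordinary move marks $\ell$ nonzero cells, and it marks any given nonzero cell for exactly $B/p$ outcomes.*

*(ii) If $\varphi$ is true, some strategy makes a final move legal after at most $N^2$ legal ordinary moves, whatever their outcomes. Here $N=O(n^3\log p)$.*

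*(iii) If $\varphi$ is false and a randomized strategy makes at most $p^{1-\eta}$ legal moves, then the following holds with probability at least $1-3p^{-2}$. No final move becomes legal. Moreover, for every $m\ge1$, the cells marked by any $m$ or fewer of the moves played contain the guard sets of at most $6m^2$ moves.*

Now fix a rational $\eta\in(0,1/5]$. We apply Section 5.1 to this game with
$$\lambda=p^{-10},\qquad T=\lfloor p^{1-\eta}/12\rfloor\ \text{ in version (a)},\qquad T=\lfloor p^{(1-\eta)/3}/22\rfloor\ \text{ in version (b)}.\tag{3}$$
From here on, $p$ is sufficiently large, and constants in $O(\cdot)$ depend only on $\eta$.

LEMMA 6. *If $\varphi$ is true, some policy has $R_k(\pi)\le4N^2+2\ln T+3$ for every type $k$.*

LEMMA 7. *If $\varphi$ is false, every policy has expected net donation at most $T\big(p^{-\eta}+O(p^{-2})\big)$.*

Lemma 7 needs care because a policy may send any campaign, legal or not. The value of $\lambda$ ensures that ignoring a guard becomes prohibitively expensive long before it yields a signal or reveals much about that guard.

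### 5.4. Discussion

The threshold in $K$ does not depend on sending many letters at once. Consider an ordinary bandit with $C$ arms and $K$ explicitly listed models, whose rewards have finite support in $[0,1]$. One arm is pulled per period, and regret is measured against the best arm of the true model. Define $\rho$ and $L$ as before, with arms in place of mailings.

COROLLARY 2. *For such bandits with $\rho>0$, a polynomial-time policy has Bayesian regret at most $192K(L+2)$ times the optimum. For every $\varepsilon\in(0,1)$, approximating the optimal Bayesian or minimax regret within $K^{1-\varepsilon}$ is PSPACE-hard.*

Hence, unless P $=$ PSPACE, no efficiently computable complexity measure determines the finite-horizon regret of all such bandits within a factor $K^{1-\varepsilon}$.

The barrier also applies when the distributions are unknown. A polynomial-time algorithm for polynomially many donors with independently drawn types can be run on one real donor, placed at a random position among simulated ones. This gives a policy with the same average regret, to which Corollary 1(ii) applies.

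We leave two questions open. With three donation amounts, the optimal exponent of $K$ lies between $1/3$ and $1$. With margins bounded away from zero, our reduction does not apply.

## Appendix A: Proof of Results in Section 4

Let $h_c(j,k)=1-\sum_r\sqrt{q^j_{cr}q^k_{cr}}$. Since $x+y\le(\sqrt x+\sqrt y)^2\le2(x+y)$, we have $\chi_c\le h_c\le2\chi_c$. We write $d(\mathcal S)=\sum_{c\in\mathcal S}d_c$, and similarly $a(\mathcal S)$.

**Proof of Lemma 1:** Let $m_c$ attain the minimum in (2). Run $\pi$ on a reference donor who answers each campaign $c$ like type $m_c$, and let $\mathbb P$ and $\mathbb E$ refer to this donor. Let $Z^j_t$ be the square root of the likelihood ratio of type $j$ to the reference donor, for the history before period $t$.

Let $\tau$ be the first $t\in[T]$ with $|Z^j_t-1|>1/2$ for some $j\in\mathcal V$. Let $\tau'$ be the first $t\in[T]$ with $d(\mathcal S_t)>1$. Each equals $T+1$ if there is no such period. Put $\sigma=\min\{\tau,\tau'\}$.

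For $t<\tau$, all these likelihood ratios are at least $1/4$. As regrets are nonnegative,
$$\mathbb E\sum_{t<\tau}\Lambda(\mathcal S_t)\le4\sum_{j\in\mathcal V}v_jR_j(\pi).\tag{4}$$

The conditional mean of $Z^j_{t+1}$ is $Z^j_t\prod_{c\in\mathcal S_t}(1-h_c(m_c,j))$, which is at least $Z^j_t\big(1-2\sum_{c\in\mathcal S_t}\chi_c(m_c,j)\big)$. Also, $Z^j_t\le3/2$ for $t<\sigma$, and $\mathbb E(Z^j_\sigma)^2\le1$. Therefore
$$\mathbb E(1-Z^j_\sigma)^2\le2(1-\mathbb EZ^j_\sigma)\le6\,\mathbb E\sum_{t<\sigma}\sum_{c\in\mathcal S_t}\chi_c(m_c,j).$$
Markov's inequality and a union bound over $j\in\mathcal V$ give
$$\mathbb P[\tau\le T,\ \tau\le\tau']\le24\,\mathbb E\sum_{t<\sigma}d(\mathcal S_t).$$
Each term in this sum is at most one. If $\tau'<\tau$, then period $\tau'$, which is not in the sum, has $\min\{1,d(\mathcal S_{\tau'})\}=1$. Hence
$$\mathbb P[\tau\le T]\le24\,\mathbb E\sum_{t<\tau}\min\{1,d(\mathcal S_t)\}.$$
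When $\tau=T+1$, the terms $1/T$ in $I$ add up to one. Thus $\mathbb E\sum_{t<\tau}I(\mathcal S_t)\ge1/24$. Comparing this with (4) proves the claim. □

**Proof of Lemma 2:** We have $\Lambda(\mathcal S)=\Lambda(\emptyset)+a(\mathcal S)$, so some minimizer has the form $\mathcal S^0\cup\mathcal A$ with $\mathcal A\cap\mathcal S^0=\emptyset$. If $\mathcal A$ is empty, the minimizer is a candidate.

Otherwise, let $c'$ maximize $a_c$ over $\mathcal A$. Let $\mathcal P$ be the shortest prefix of its list with $a(\mathcal P)\ge a(\mathcal A)$. Then $a(\mathcal P)\le2a(\mathcal A)$. If $\gamma$ is the ratio $d_c/a_c$ of the last element of $\mathcal P$, then
$$d(\mathcal P\setminus\mathcal A)\ge\gamma\,a(\mathcal P\setminus\mathcal A)\ge\gamma\,a(\mathcal A\setminus\mathcal P)\ge d(\mathcal A\setminus\mathcal P).$$
So $\mathcal S^0\cup\mathcal P$ has at least the information of the minimizer. Since $\Lambda(\mathcal S^0)\ge0$, it has at most twice its regret. □

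**Proof of Lemma 3:** Let $\mathcal V_t$ be the plausible set in period $t$, and put $y^j_t=\min\{1,\sum_{c\in\mathcal S_t}h_c(k,j)\}$. Choosing $m=k$ in (2) gives
$$I_t\le\frac1T+\sum_{j\in\mathcal V_t\setminus\{k\}}y^j_t.$$

Fix $j\ne k$. Let $Z_t$ be the square root of the likelihood ratio of $j$ to $k$ before period $t$, and let $H_t=\sum_{s<t}y^j_s$. Under $\mathbb P_k$, the process $Z_te^{H_t}$ is a nonnegative supermartingale that starts at one. By Lemma 8(i), its maximum $M$ satisfies $\mathbb E_k\ln M\le1$.

If $j\in\mathcal V_t$, then $Z_t^2=v_jw_k/(v_kw_j)\ge\theta w_k\ge\theta^2$. Hence $H_t\le L+\ln M$. Applying this to the last such period gives
$$\sum_{t:\,j\in\mathcal V_t}y^j_t\le L+\ln M+1.$$
Taking expectations and summing over $j$ completes the proof. □

**Proof of Theorem 1:** Let $\pi^\star$ be a deterministic optimal policy, and let $\boldsymbol v_t$ be the posterior in period $t$. Types outside the plausible sets contribute at most $TK\theta C\le\rho\le R^\star$ to the regret, by (1). By Lemmas 1 and 2, the remaining regret is at most
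$$192\,\mathbb E\sum_t\sum_kv_{tk}R_k(\pi^\star)I_t.$$
Since $I_t$ is determined by the history before period $t$, we have $\mathbb E[v_{tk}I_t]=w_k\mathbb E_kI_t$. Lemma 3 now bounds the total regret by
$$\big(1+192[1+(K-1)(L+2)]\big)R^\star\le192K(L+2)R^\star.\qquad□$$

## Appendix B: Proof of Results in Section 5

### B.1. Proof of Results in Section 5.3

**Proof of Lemma 4:** Arithmetize the matrix of $\varphi$ as a polynomial $F$ that agrees with it on Boolean inputs and has degree at most $n$ in each variable. For a variable $X$, let $F|_0$ and $F|_1$ denote the restrictions to $X=0$ and $X=1$. Consider the operators
$$\forall_XF=F|_0F|_1,\qquad\exists_XF=1-(1-F|_0)(1-F|_1),\qquad\mathsf L_XF=(1-X)F|_0+XF|_1.$$
Apply the quantifiers of $\varphi$ from the inside out. Before each one, apply $\mathsf L_X$ to every free variable. This gives polynomials $F_J=F,F_{J-1},\dots,F_0$ with $J=O(n^2)$. Each has degree at most $n$ in each variable, and $F_0$ is the truth value of $\varphi$.

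The program keeps a point $\boldsymbol z$, initially $\boldsymbol 0$, and a claim, initially $F_0(\boldsymbol z)=1$. In round $j$, let $X$ be the variable of the operator that maps $F_j$ to $F_{j-1}$. The round has three steps.

1. The player guesses, bit by bit, a polynomial $g$ of degree at most $n$. It is meant to be the restriction $g^\star$ of $F_j$ obtained by fixing all variables except $X$ according to $\boldsymbol z$.
2. The program checks that the operator, applied to $g$ and evaluated at $z_X$, gives the claimed value of $F_{j-1}(\boldsymbol z)$.
3. A coin $y$ completes the round. We set $z_X=y$, and the new claim is $F_j(\boldsymbol z)=g(y)$.

At the end, the program checks the last claim by evaluating $F$. It outputs one exactly when all checks hold. This takes $O(n^3\log|\mathbb F|)$ positions. If $\varphi$ is true, guessing $g=g^\star$ always accepts.

If $\varphi$ is false, call a run doomed when a check in a completed round has failed or the latest claim is false. The empty run is doomed, and no accepting run is. Only a coin can change this status. If the claim is false and the next check holds, then $g\ne g^\star$. The new claim is then true for at most $n$ values of $y$. □

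**Proof of Lemma 5:** Step 1 defines the memory and Step 2 the moves. Steps 3 and 4 treat true and false formulas.

*Step 1.* Let $b=\lceil18/\eta\rceil$ and $\ell=14b$. Take a prime field $\mathbb F$ with $p^4\le|\mathbb F|\le2p^4$, and the program of Lemma 4. For large $p_0$, we have $N^2\le p$ and $\ell^b\le p$.

A *statement* is a tuple $s=(i,u,u',j,x)$ with $1\le j\le i\le N$ and $u,u',x\in\mathbb F$. Its intended meaning is that label $u'$ names a run of length $i$ whose $j$th value is $x$, and that, if $i\ge2$, label $u$ names the prefix of length $i-1$ of this run.

There are at most $8p^{13}\le p^{14}$ statements. Assign to them distinct polynomials $\psi_s$ over $\mathbb F_p$ of degree at most 14 with $\psi_s(0)=0$. The nonzero cells are the elements of $[\ell]\times\mathbb F_p$. For $\sigma\in\mathbb F_p$, define the *token*
$$\langle s,\sigma\rangle=\{(z,\psi_s(z)+\sigma):z\in[\ell]\}.$$
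There are at most $p^{15}$ tokens. Different pairs $(s,\sigma)$ give different polynomials, so their tokens share at most 14 cells.

*Step 2.* Let $\Omega=\mathbb F\times\mathbb F\times\mathbb F_p\times[p^8]$. An outcome consists of a label $\hat u$, a coin $\hat y$, a shift $\sigma$, and an unused coordinate. For guesses and coins at positions $i\ge2$, set $j(i)=j'(i)=1$. Each move below is specified by at most two tokens, whose union is its guard set, and possibly a bit. A dot denotes an arbitrary entry.

- **Start.** Given a bit $x$, conclude $(1,0,\hat u,1,x)$.
- **Extend** ($2\le i\le N$). Given tokens for $(i-1,\cdot,u,j(i),x')$ and $(i-1,\cdot,u,j'(i),x'')$, and a bit, conclude $(i,u,\hat u,i,x)$. Here $x$ is the bit, $\hat y$, or $f_i(x',x'')$, according to whether position $i$ is a guess, a coin, or a computation.
- **Copy** ($2\le i\le N$). Given tokens for $(i,u,u',i,\cdot)$ and $(i-1,\cdot,u,j,x)$, conclude $(i,u,u',j,x)$.
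- **Final.** Given a token for $(N,\cdot,\cdot,N,1)$, mark cell $0$.

The first three kinds are ordinary. A move that concludes $s$ *issues* the token $\langle s,\sigma\rangle$ and marks its cells. The game has polynomial size. Part (i) holds because $\sigma$ is uniform and independent of $s$.

*Step 3.* Suppose that $\varphi$ is true. For $i=1,\dots,N$, play one start or extend move, with the guesses of Lemma 4(i). Then copy the $i-1$ earlier values to the new label. These $N(N+1)/2\le N^2$ moves are legal for all outcomes, and they issue a token for $(N,\cdot,\cdot,N,1)$. This proves (ii).

*Step 4.* Suppose that $\varphi$ is false. Fix a token. Conditional on the past, each move issues a token that intersects it with probability at most $\ell/p$. The probability that this happens at least $b$ times is thus at most $(p^{1-\eta}\ell/p)^b\le p^{-17}$. Outside an event of probability $p^{-2}$, it happens for no token.

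Covering a token by other tokens requires at least $\ell/14=b$ of them. So, outside that event, *a token contained in a union of issued tokens is one of those tokens*. In particular, the union of at most $m$ issued tokens contains the guard sets of at most $2+2m^2+m^2+m\le6m^2$ moves.

The labels drawn by start and extend moves are distinct, except with probability at most $p^2/|\mathbb F|\le p^{-2}$. Consider the play while neither exception has occurred. We claim that each drawn label names a unique run and that every issued statement has its intended meaning.

The claim follows by induction. The tokens that specify a legal move have been issued, so their statements are correct. A start or extend move attaches a new label to a valid extension of the empty run or of a named run. A copy move transfers a value from a run to an extension of that run.

By Lemma 4(ii), each move creates the first named run that is not doomed with probability at most $n/|\mathbb F|$. This has total probability at most $pn/|\mathbb F|\le p^{-2}$. If none of the three exceptions occurs, no named run accepts, and so no final move becomes legal. This proves (iii). □

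**Proof of Lemma 6:** Follow the strategy of Lemma 5(ii). To play an ordinary move, send all its $B$ tests in each period until a signal occurs. Pass one signaled outcome to the strategy. By Lemma 5(i), a period produces no signal with probability at most $e^{-(1-1/p)}\le1/2$.

Once a final move is legal, send its tests for $\lceil\ln T\rceil$ periods. If any of them produces a signal, send all appeals from then on. Otherwise, send nothing further.

The true type is never marked, so it guards none of the letters sent. By (M), each testing period has regret at most 2. The expected number of these periods is at most $2N^2+\lceil\ln T\rceil$. Afterwards, type $0$ has no regret. Any other type misses the appeals with probability at most $1/T$, at a cost of at most $T$. Adding these terms gives the bound. □

**Proof of Lemma 7:** Fix a deterministic optimal policy. Its expected net donation is nonnegative, because sending nothing is feasible. This quantity equals the expected *total margin*, that is, the sum of the margins of the letters sent. At most $TB$ appeals are sent, so the total margin never exceeds $T$. We proceed in five steps.

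*Step 1: Cutting the transcript.* List the letters in chronological order, using a fixed order within each period, and reveal their responses one at a time. A letter is *safe* if all its guards were marked by earlier letters. Let $u_j$ count the letters guarded by $j$ that are sent while $j$ is unmarked, and put $U=p^{14}$.

Cut the transcript just before the first letter that would raise the number of tests above $2TB$, or would raise some $u_j$ above $U$. All events below refer to the cut transcript, which has at most $KU$ unsafe letters. Let $\mathcal F_j$ be the event that $u_j$ triggers the cut. On this event, $j$ is unmarked.

*Step 2: Changing measure.* Let $\mathbb P_*$ describe a reference donor who signals every proposal and guards nothing. We claim that, for every type $k$ and event $\mathcal F$,
$$\mathbb P_k[\mathcal F]\ge\mathbb P_*[\mathcal F,\ k\text{ unmarked}]-4p^{-3}.\tag{5}$$
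Let $\mathbb P'_k$ describe a donor who signals like type $k$ but guards nothing. A transcript in which $k$ is unmarked is at least as likely under $\mathbb P'_k$ as under $\mathbb P_*$. Indeed, its signals are equally likely, and its other responses are at least as likely.

The laws $\mathbb P_k$ and $\mathbb P'_k$ differ only on letters guarded by $k$. There are at most $U$ of these, since $k$ is never marked under either law. Each has relative entropy at most $(\lambda+1/B)^2/(1/4-1/B^2)\le32\lambda^2$. The chain rule and Lemma 8(iii) bound the total variation distance by $4\lambda\sqrt U=4p^{-3}$. This proves (5).

*Step 3: Bounding unsafe letters.* For a donor of type $j$, the event $\mathcal F_j$ implies a total margin of at most $T-U\lambda/2$. Summing over the types gives
$$0\le KT-\frac{U\lambda}{2}\sum_j\mathbb P_j[\mathcal F_j].$$
Together with (5), this yields
$$\mathbb P_*\Big[\bigcup_j\mathcal F_j\Big]\le2KTp^{-4}+4Kp^{-3}=O(p^{-2}).$$
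Under $\mathbb P_*$, some unsafe letter produces a signal with probability at most $KU/B=O(p^{-2})$. The number of signals is dominated by a binomial variable with mean $2T$. By Lemma 8(ii), it exceeds $12T$ with probability at most $2^{-12T}=O(p^{-2})$.

*Step 4: Simulating the game.* We construct a player of the marking game who simulates the cut transcript under $\mathbb P_*$. The simulation stops just before an unsafe signal or a $(12T+1)$st signal. Every cell marked in the simulation will also be marked in the game, so safe tests correspond to legal moves.

In version (a), the player obtains the outcome of each safe signal by playing the corresponding move. This takes at most $12T\le p^{1-\eta}$ moves.

In version (b), the policy can choose which outcomes to try, so the player draws all possible signals of a move in advance. Let $\nu=-\ln(1-1/B)\le2/B$. At the first safe test of move $\mu$, the player opens a table indexed by $\Omega\times[T]$. It plays $\mu$ a Poisson number of times with mean $TB\nu$. For each outcome $\omega$, it flags the entry $(\omega,t)$ for an independent uniform $t\in[T]$. The entries are then flagged independently, each with probability $1-e^{-\nu}=1/B$.

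The $t$th safe letter of campaign $(\mu,\omega)$ produces a signal exactly when $(\omega,t)$ is flagged. Each campaign is sent at most $T$ times, so this gives the correct law. The player quits rather than open more than $864T^2=6(12T)^2$ tables or make more than $p^{1-\eta}$ moves.

On the event of Lemma 5(iii), it never quits for the first reason, because the simulated marks come from at most $12T$ of its moves. The first $864T^2$ Poisson variables have total mean at most $1728T^3\le p^{1-\eta}/6$. By Lemma 8(ii), it quits for the second reason with probability $O(p^{-2})$.

In both versions, a safe letter can mark cell $0$ only if a final move is legal. Let $\mathcal E$ be the event that no $\mathcal F_j$ occurs, that there are at most $12T$ signals, and that cell $0$ is unmarked. Step 3 and Lemma 5(iii) give $\mathbb P_*[\mathcal E]\ge1-O(p^{-2})$.

*Step 5: Bounding the net donation.* On $\mathcal E$, there are two possibilities. If the transcript was cut, more than $2TB$ tests are sent, and the total margin is at most zero by (M). If it was not cut, at most $U$ appeals are sent, because type $0$ remains unmarked. In either case, the total margin is at most $U/B\le p^{-3}$.

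On $\mathcal E$, at most $12\ell T$ types are marked. Averaging (5) over $k$ gives
$$\frac1K\sum_k\mathbb P_k[\mathcal E]\ge\Big(1-\frac{12\ell T}{K}\Big)\mathbb P_*[\mathcal E]-4p^{-3}\ge1-p^{-\eta}-O(p^{-2}).$$
Outside $\mathcal E$, the total margin is at most $T$. The lemma follows. □

### B.2. Proof of Results in Sections 5.2 and 5.4

**Proof of Theorem 2:** Fix a rational $\eta\in(0,\varepsilon/5]$. Let $p$ be the least prime above both $n^{\lceil48/\varepsilon\rceil}$ and a sufficiently large constant depending on $\varepsilon$. The instance defined by (3) is built in time polynomial in $p$, and hence in $n$.

We have $K=\ell p+1$ and $p^{1/4}\le T\le K$, so the size of the instance is polynomial in $T$. Since $(1-\eta)(1+\varepsilon/3)>1$, we obtain $K\le T^{1+\varepsilon}$ in version (a) and $K\le T^{3+\varepsilon}$ in version (b).

If $\varphi$ is true, Lemma 6 gives regret $O(p^{\varepsilon/8}\log^2p)\le T^\varepsilon$ for every type. If $\varphi$ is false, Lemma 7 gives
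$$R^\star\ge T\big(1-1/K-p^{-\eta}-O(p^{-2})\big)\ge(1-\varepsilon)T.$$
Finally, $\lambda/K>1/B$, so the best uninformed mailing is empty. This gives $\rho=1-1/K$, as stated in Section 5.2. □

**Proof of Corollary 1:** Apply Theorem 2 with $\varepsilon/4$ in place of $\varepsilon$. Use version (a) for general instances and version (b) for three amounts. In each case, $\alpha T^{\varepsilon/4}\le T^{1-\varepsilon/2}\le T/4$ for large $T$. In the No case, every policy has average regret, and hence worst-type regret, at least $T/2$. This proves (i).

The regret along one trajectory lies in $[0,CT]$. Hence $O(C^2)$ simulations estimate the regret of a policy to within $T/10$, with probability at least $2/3$. Simulating the algorithm in (ii) would thus decide $\varphi$ in BPP. For (iii), the circuit serves as a witness that is checked by the same simulation, which would put PSPACE in MA. □

**Proof of Corollary 2:** For the upper bound, minimize $\Lambda/I$ directly over the arms. The proofs of Lemmas 1 and 3 use no property of $\Delta_k$ other than nonnegativity, and Lemma 1 returns an action used by $\pi$. The proof of Theorem 1 therefore applies.

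For the lower bound, take version (a), in which all tests of a move are identical. Keep one arm per move and one appeal, add an arm with constant reward $1/2$, and use horizon $TB$. For version (a), the proof of Lemma 7 allows letters to be chosen one at a time and needs only that at most $TB$ appeals are sent. It thus applies unchanged, with the constant arm playing the role of sending nothing.

In Lemma 6, pull the arm of each ordinary move until it produces a signal, and pull that of the final move $B\lceil\ln T\rceil$ times. Each pull has regret at most $2/B$, and an ordinary move takes at most $2B$ pulls in expectation. The bounds of both lemmas are therefore the same as before, and the argument for Corollary 1(i) gives the factor $K^{1-\varepsilon}$. □

## Appendix C: Some Auxiliary Results

We use the following standard inequalities of Ville, Chernoff and Pinsker.

LEMMA 8. *(i) A nonnegative supermartingale that starts at one ever reaches the level $x\ge1$ with probability at most $1/x$.*

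*(ii) A binomial or Poisson variable $X$ satisfies $\mathbb P[X\ge x]\le2^{-x}$ whenever $x\ge6\,\mathbb EX$.*

*(iii) Two distributions with relative entropy $\kappa$ have total variation distance at most $\sqrt{\kappa/2}$. The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(y)$ is at most $(x-y)^2/(y(1-y))$.*
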